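# Optimality of (s, S) Policies with Markovian Demand and History-Dependent Ordering Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review inventory model with backlogging, convex surplus costs, and demand driven by a finite Markov chain. The cost of an order may depend on all earlier orders and states of the chain. Under a standard coercivity assumption, an (s, S) policy minimizes expected total cost over a finite or infinite horizon if two conditions hold. First, each order incurs a setup cost and a unit price that may depend on the dates, but not the sizes, of earlier orders. Second, postponing a setup never raises the expected ordering cost. Conversely, for ordering costs that are lower semicontinuous in the positive order quantities, both conditions are necessary if (s, S) policies are to be optimal over a finite horizon for all convex surplus costs, including those that depend on the path of the chain. The result extends the theorem of Sethi and Cheng (1997) to learning in setups, limits on the number of orders, and any nonnegative sequence of charges for the first, second, and later orders.

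---

Sethi and Cheng (1997) proved that state-dependent (s, S) policies are optimal when demand and costs are modulated by a Markov chain and the setup cost is not expected to rise from one period to the next. Their chain is exogenous, so an order placed today has no effect on the terms of later orders. In practice it often does. A crew becomes faster with every setup, a machine needs an overhaul after a given number of setups, and a contract may waive every tenth delivery charge or limit the number of deliveries. These effects cannot be written into the chain, because they are driven by the decisions.

We let the ordering cost be a general function of the entire ordering history and determine which such functions make (s, S) policies optimal for all demands and convex surplus costs. They are exactly the setup-plus-linear costs that remember only the dates of past orders and satisfy a postponement condition (Theorems 4.1 and 5.1). For costs without memory, this is the condition of Sethi and Cheng. With memory, it allows much more. For example, the charges for the first, second, and later orders may rise and fall in any pattern, although a charge that rises with calendar time can destroy the (s, S) form.

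K-convexity is not adequate here, since ordering and not ordering lead to different cost-to-go functions. We replace it with an inequality that links the two functions.

Section 1 discusses earlier work. Sections 2 and 3 present the model and its dynamic programming equations. Section 4 proves the optimality of (s, S) policies, and Section 5 states the converse, which is proved in the appendix. Section 6 treats constraints and special cases, Section 7 treats the infinite horizon, and Section 8 concludes.

## 1. EARLIER WORK AND ITS RELATION TO THIS PAPER

Scarf (1960) introduced K-convexity to establish (s, S) optimality over a finite horizon. Iglehart (1963) treated the infinite horizon, and Veinott (1966) and Schäl (1976) gave other sufficient conditions. Song and Zipkin (1993) considered Markov-modulated Poisson demand. Sethi and Cheng (1997) allowed general Markovian demand and state-dependent costs, with setup costs satisfying

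$$K_n^i\ \ge\ \sum_j p_{ij}K_{n+1}^j. \tag{1.1}$$

Later work covers costs of polynomial growth, lost sales, and average costs (see Beyer et al. 2010), weaker assumptions on demands and shortage costs (Feinberg and Lewis 2018, Feinberg and Liang 2016), and partially observed chains (Malladi et al. 2018). Perera and Sethi (2023) survey the field. In the extensions just listed, the cost of an order does not depend on earlier orders.

A second line of work changes how the cost depends on the current order quantity. It includes concave costs (Porteus 1971, Benjaafar et al. 2018), and capacities and two-sided adjustments (Federgruen et al. 2020). These papers generalize K-convexity as a property of one function, and their optimal policies are more complicated than (s, S). He et al. (2017) show that (s, S) policies can remain optimal with quantity-dependent setup costs when demand is Brownian. This is consistent with our converse, which concerns optimality over a whole class of models.

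Setup costs that depend on the number of earlier setups were studied for deterministic demand by Chand and Sethi (1990) and Tzur (1996). Tzur allows the total setup cost to be any nondecreasing function of the number of setups. Corollary 6.2 proves (s, S) optimality for that cost structure under random demand. The closest stochastic model we know is that of Li et al. (2009), in which there are two orders and the date of the second is a decision. They obtain structural results under conditions on the costs and the demand distribution, in a setting that differs from ours. To our knowledge, neither the theorem for general history-dependent costs nor its converse has appeared before.

Two ingredients of our proof have classical origins. Definition 4.1 modifies the usual three-point form of Scarf's inequality. Comparing a policy with one that defers its order is an idea that goes back at least to Veinott (1966).

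## 2. THE MODEL

The periods are $0,\dots,N-1$, with $N<\infty$ until Section 7. We use the following notation.

- $\{i_k\}$ is a Markov chain on a finite set $I$, with transition matrix $(p_{ij})$.
- $\omega_k=(i_0,\dots,i_k)$ is its path. Only paths whose transitions have positive probability are considered.
- $\zeta_0,\zeta_1,\dots$ are independent uniform random variables, independent of the chain.
- $\xi_k$ is the demand in period $k$, a real Borel function of $(\omega_{k+1},\zeta_k)$. No sign, density, or moment condition is imposed.
- $x_k$ is the surplus at the start of period $k$, and $u_k\ge0$ is the order, so that $x_{k+1}=x_k+u_k-\xi_k$.
- $\theta_k=(i_0,u_0,\dots,u_{k-1},i_k)$ is the *history*.
- $C_k(\theta_k,u)\in[0,\infty]$ is the cost of ordering $u$ units, with $C_k(\theta_k,0)=0$.
- $\ell_k(\omega_k,y)\in[0,\infty]$ is the expected surplus cost when the level after ordering is $y$. It is convex and lower semicontinuous (l.s.c.) in $y$.
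- $\delta(u)=1$ if $u>0$, and $\delta(u)=0$ otherwise.

Infinite costs express prohibitions, and $0\cdot\infty=0$. Discount factors are included in the costs.

We call $\{C_k\}$ the *tariff*. We assume throughout that, when $\omega_k$ and the set of dates $j\le k$ with $u_j>0$ are fixed, $C_k(\theta_k,u_k)$ is l.s.c. in the positive quantities. This admits the usual quantity discounts, truckload charges, capacities, and minimum order sizes. A history is *feasible* if each of its orders has finite cost.

For a given chain and tariff, a *model* is a choice of demands and surplus costs such that

$$C_k(\theta_k,u)+\ell_k(\omega_k,x+u)\to\infty\quad\text{as }u\to\infty \tag{2.1}$$

for every $k$, every feasible $\theta_k$, and every $x$.

An admissible policy starting in period $n$ chooses $u_k$ as a Borel function of $(\omega_k,\zeta_n,\dots,\zeta_{k-1})$. In particular, it may use all past demands. The value function is

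$$v_n(\theta,x)=\inf E\Big[\sum_{k=n}^{N-1}\big(C_k(\theta_k,u_k)+\ell_k(\omega_k,x_k+u_k)\big)\,\Big|\,\theta_n=\theta,\ x_n=x\Big]. \tag{2.2}$$

An *(s, S) policy* is given by Borel functions $-\infty\le s_k(\theta_k)\le S_k(\theta_k)<\infty$. It orders $S_k-x_k$ if $x_k<s_k$, and nothing otherwise. It is *optimal* if it attains (2.2) for every $n$, every feasible $\theta$, and every $x$.

**Remark 2.1.** In the model of Sethi and Cheng, $\xi_k$ is a function of $(i_k,\zeta_k)$ and $C_k=K_k^{i_k}\delta(u)+c_k^{i_k}u$. With $f_k$ denoting their surplus cost, $\ell_k(\omega_k,y)=E[f_{k+1}(i_{k+1},y-\xi_k)\mid i_k]$. Condition (2.1) is then their condition (4.2).

Put $d_k=\delta(u_k)$, and call $\eta_k=(i_0,d_0,\dots,d_{k-1},i_k)$ the *record*. The record keeps the dates of past orders and omits their sizes.

**Definition 2.1.** A tariff is a *setup tariff* if, for every feasible history,

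$$C_k(\theta_k,u)=K_k(\eta_k)+c_k(\eta_k)u,\qquad u>0, \tag{2.3}$$

where $K_k\in[0,\infty]$ and $c_k\in[0,\infty)$. A setup is *permitted* when $K_k<\infty$.

For a setup tariff, feasibility of a history depends only on its record. We put $K_k=\infty$ at infeasible records, and $c_k=0$ whenever $K_k=\infty$.

## 3. DYNAMIC PROGRAMMING AND VERIFICATION

In Sections 3 and 4 the tariff is a setup tariff. It is convenient to allow empty setups. A *relaxed policy* chooses $d_k\in\{0,1\}$ and $u_k\ge0$, with $u_k=0$ when $d_k=0$. It pays $d_k(K_k+c_ku_k)$, and $d_k$ enters the record. Admissible policies are the relaxed policies with $d_k=\delta(u_k)$. A relaxed policy is *prompt* if it makes a setup no later than the first period in which one is permitted, whenever such a period exists.

For a record $\eta$ in period $n$ with path $\omega$, and a nonnegative Borel function $b$, write

$$F_n^d b(\eta,y)=E\big[b\big((\eta,d,i_{n+1}),\,y-\xi_n\big)\mid\omega_n=\omega\big].$$

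We suppress $\eta$ and $\omega$ when no confusion can arise. Starting from $V_N=0$, define

$$
\begin{aligned}
g_n(y)&=c_ny+\ell_n(y)+F_n^0V_{n+1}(y),\\
r_n(y)&=K_n+c_ny+\ell_n(y)+F_n^1V_{n+1}(y),\\
R_n(x)&=\inf_{y\ge x}r_n(y),\\
V_n(x)&=-c_nx+\min\{g_n(x),R_n(x)\}.
\end{aligned}\tag{3.1}
$$

For prompt policies we also need $\bar V_N=0$ and

$$\bar V_n(x)=\begin{cases}-c_nx+R_n(x),&K_n<\infty,\\ \ell_n(x)+F_n^0\bar V_{n+1}(x),&K_n=\infty.\end{cases}\tag{3.2}$$

**Theorem 3.1.** *The functions in (3.1) and (3.2) are l.s.c., $V_n$ and $\bar V_n$ are nonnegative, and the infimum defining $R_n$ is attained. From period $n$ on, every relaxed policy costs at least $V_n$, and every prompt policy costs at least $\bar V_n$. A Borel feedback policy that attains the minima in (3.1) in periods $n,\dots,N-1$ costs exactly $V_n$.*

**Proof.** Use backward induction. By Fatou's lemma, $F_n^d$ maps nonnegative l.s.c. functions to nonnegative l.s.c. functions. Thus $g_n$ and $r_n$ are l.s.c., and both are at least $c_ny$.

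By (2.1), $r_n(y)\to\infty$ as $y\to\infty$. Each set $\{r_n\le t\}$ with $t$ real is therefore closed and bounded above. It follows that the infimum is attained and that $\{R_n\le t\}$ is empty or a closed half-line. This gives lower semicontinuity. Nonnegativity follows from $g_n(x),R_n(x)\ge c_nx$.

Given $(i_{n+1},\zeta_n)$, the continuation of a relaxed policy is a relaxed policy. Hence a policy with $d_n=0$ costs at least $g_n(x)-c_nx$, and a policy that sets up and orders up to $y$ costs at least $r_n(y)-c_nx$. Equality holds if the continuation costs $V_{n+1}$.

If $K_n<\infty$, a prompt policy has $d_n=1$. If $K_n=\infty$, a prompt policy of finite cost has $d_n=0$ and a prompt continuation. In both cases it costs at least $\bar V_n$. □

## 4. OPTIMALITY OF (s, S) POLICIES

A *plan* is a relaxed policy whose decisions depend only on the path of the chain. For a plan $(d,u)$ starting from a given record in period $n$, let

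$$\Phi(d,u)=E\sum_{k=n}^{N-1}d_k(K_k+c_ku_k)$$

be its expected ordering cost.

Let $\sigma$ be the first period $k>n$ in which a setup is permitted if none is made in periods $n,\dots,k-1$. Put $\sigma=N$ if there is no such period. This is a stopping time of the chain. If $d_n=1$ and $u_n=0$, the *postponed plan* $(d',u)$ has $d'_n=0$, has $d'_\sigma=1$ when $\sigma<N$, and otherwise agrees with $(d,u)$. Thus the setup moves to period $\sigma$ and merges with any setup already planned there.

Our assumption is the following postponement condition.

> **(P)** For every $n$, every feasible record with $K_n<\infty$, and every plan with $d_n=1$ and $u_n=0$, we have $\Phi(d',u)\le\Phi(d,u)$.

**Remark 4.1.** Condition (P) involves neither the demands nor the surplus costs. It compares whole sequences of setups, so it does not require successive setups to become cheaper. Section 6 gives explicit forms of it.

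**Definition 4.1.** Functions $g,r:\mathbb R\to(-\infty,\infty]$ form a *convex pair* $(g,r)$ if

$$g(\lambda w+(1-\lambda)y)\le\lambda g(w)+(1-\lambda)r(y)\quad\text{for all } w\le y,\ 0\le\lambda\le1. \tag{4.1}$$

A real function $g$ is K-convex exactly when $(g,g+K)$ is a convex pair. In our application, $r-g$ need not be constant.

**Proposition 4.1.**

*(i) If $(g,r)$ is a convex pair, then $g\le r$.*

*(ii) A convex pair remains one if $r$ is increased, or if the same convex function with values in $(-\infty,\infty]$ is added to both members.*

*(iii) If $(g_j,r_j)$, $j\in I$, are convex pairs of nonnegative Borel functions and $(J,\xi)$ is a random element of $I\times\mathbb R$, then $(Eg_J(\cdot-\xi),Er_J(\cdot-\xi))$ is a convex pair.*

**Proof.** For (i), take $\lambda=0$. Part (ii) is immediate from (4.1). For (iii), apply (4.1) at $w-\xi$ and $y-\xi$ and take expectations. □

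**Proposition 4.2.** *Let $(g,r)$ be a convex pair of l.s.c. functions with $r(y)\to\infty$ as $y\to\infty$. Put $R(x)=\min_{y\ge x}r(y)$ and $h=\min\{g,R\}$.*

*(i) Either $g\le R$ everywhere, or $r$ has a smallest global minimizer $S$ and $\{x:R(x)<g(x)\}=(-\infty,s)$ for some real $s\le S$.*

*(ii) $(h,R)$ is a convex pair.*

**Proof.** (i) Let $O=\{R<g\}$. Suppose $x\in O$, and choose $y\ge x$ with $r(y)=R(x)$. Since $r(x)\ge g(x)>r(y)$, we have $y>x$. For $w<x$, write $x=\lambda w+(1-\lambda)y$ with $0<\lambda<1$. Then

$$r(y)<g(x)\le\lambda g(w)+(1-\lambda)r(y),$$

so $g(w)>r(y)$. Consequently,

$$r(w)\ge g(w)>r(y)\ge R(w)\quad\text{for all }w\le x.$$

This shows that $(-\infty,x]\subset O$, that $y$ is a global minimizer of $r$, and that every global minimizer exceeds $x$. By lower semicontinuity there is a smallest one, $S$. Since $x\in O$ was arbitrary, $O=\{x<S:g(x)>r(S)\}$, which is open. Hence $O=(-\infty,s)$ with $s\le S$.

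(ii) Since $h\le R$, it suffices to consider $w<x<y$ and $x=\lambda w+(1-\lambda)y$, with $h(w)$ and $R(y)$ finite. Because $R$ is nondecreasing,

$$h(x)\le R(y). \tag{4.2}$$

Choose $y'\ge y$ with $r(y')=R(y)$. If $h(w)=g(w)$, put $w'=w$. Otherwise choose $w'\ge w$ with $r(w')=h(w)$. In both cases $g(w')\le h(w)$.

If $w'\ge x$, we are in the second case, and $h(x)\le r(w')=h(w)$. Averaging this with (4.2) gives the required inequality.

If $w'<x$, write $x=\mu w'+(1-\mu)y'$. Then $\mu\ge\lambda$, because

$$\frac{\mu}{1-\mu}=\frac{y'-x}{x-w'}\ge\frac{y-x}{x-w}=\frac{\lambda}{1-\lambda}.$$

By (4.1),

$$h(x)\le g(x)\le\mu h(w)+(1-\mu)R(y). \tag{4.3}$$

Multiply (4.3) by $\lambda/\mu$ and (4.2) by $1-\lambda/\mu$, and add. The result is $h(x)\le\lambda h(w)+(1-\lambda)R(y)$. □

We call a model *Markovian with memory $m_k$* if the following hold:

- $m_0$ is given, and $m_{k+1}=a_k(i_k,m_k,d_k)$ for given maps $a_k$;
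- $K_k$ and $c_k$ depend on a feasible record only through $(i_k,m_k)$;
- $\ell_k$ depends on the path only through $i_k$, and $\xi_k$ only through $(i_k,i_{k+1})$.

**Theorem 4.1.** *Let a setup tariff satisfy (P). Then every model has an optimal (s, S) policy whose levels depend only on the period and the record. If the model is Markovian with memory $m_k$, the levels can be taken to be $s_n(i_n,m_n)$ and $S_n(i_n,m_n)$.*

**Proof.** We show by backward induction that, at every record, $(V_n,\bar V_n)$ is a convex pair and an (s, S) rule attains the minimum in (3.1). The pair $(V_N,\bar V_N)=(0,0)$ starts the induction. Assume the claims for all periods after $n$. By Proposition 4.1,

$$\big(g_n,\ \ c_ny+\ell_n+F_n^0\bar V_{n+1}\big)\ \text{ is a convex pair.} \tag{4.4}$$

If $K_n=\infty$, this pair is $(V_n,\bar V_n)$, and we take $s_n=S_n=-\infty$.

Suppose $K_n<\infty$. We claim that

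$$F_n^0\bar V_{n+1}(y)\le K_n+F_n^1V_{n+1}(y)\quad\text{for all }y. \tag{4.5}$$

Start period $n$ at level $y$, and leave the term $\ell_n(y)$ out of all costs. Consider the relaxed policy that makes an empty setup in period $n$ and then follows the (s, S) rules already constructed. By Theorem 3.1, its cost is the right side of (4.5).

For each fixed value of $(\zeta_n,\dots,\zeta_{N-1})$, its decisions form a plan. Replace that plan by its postponed plan. This defines another relaxed policy, because $\sigma$ is a stopping time and the original decisions are nonanticipative functions of the chain and the $\zeta_k$.

The two policies order the same quantities, so their surplus costs agree. By (P) and the independence of the $\zeta_k$ from the chain, the second has no greater expected ordering cost. It makes no setup in period $n$ and is prompt from period $n+1$ on. By Theorem 3.1 it costs at least $F_n^0\bar V_{n+1}(y)$. This proves (4.5).

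By (4.4), (4.5), and Proposition 4.1(ii), $(g_n,r_n)$ is a convex pair. Proposition 4.2(i) gives an (s, S) rule attaining the minimum, with $s_n=S_n=-\infty$ if $g_n\le R_n$ everywhere. Proposition 4.2(ii), after subtracting $c_nx$, shows that $(V_n,\bar V_n)$ is a convex pair. The induction is complete.

The resulting policy sets up only when $x<s_n\le S_n$, so it makes no empty setups. It is therefore admissible, and it is optimal by Theorem 3.1. In the Markovian case, (3.1) shows by induction that $g_n$ and $r_n$ depend on a feasible record only through $(i_n,m_n)$. The same is then true of the levels. □

## 5. THE CONVERSE

Call a model *elementary* if demand is zero and each $\ell_k(\omega_k,\cdot)$ is finite, convex, piecewise linear, and tends to infinity in both directions. Such a model has no inventory constraints and satisfies (2.1) for every tariff. Zero demand is only a normalization, since any deterministic demand can be removed by translating the surplus costs.

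**Theorem 5.1.** *Fix a finite horizon, a chain, and a tariff that is l.s.c. in the sense of Section 2. The following are equivalent.*

*(a) Every model has an optimal (s, S) policy.*

*(b) Every elementary model has an optimal (s, S) policy.*

*(c) The tariff is a setup tariff and satisfies (P).*

Theorem 4.1 shows that (c) implies (a), and (a) clearly implies (b). The remaining implication is proved in the appendix.

**Remark 5.1.** The setup-plus-linear form is part of the conclusion. So is the absence of any dependence on the sizes of past orders, even though the levels in (a) and (b) are allowed to depend on those sizes.

**Remark 5.2.** The surplus costs in (a) and (b) may depend on the path $\omega_k$, which is itself a Markov chain on a larger finite set. We do not claim necessity of (c) for the smaller class of surplus costs that depend only on $i_k$. The two classes coincide when $|I|=1$, the classical case of independent demands.

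## 6. CONSTRAINED MODELS AND SPECIAL TARIFFS

Storage and service constraints of the form $A_k^i\le x_k+u_k\le B_k^i$ are included by setting $\ell_k=\infty$ outside the interval. Restrictions on when orders may be placed belong to the tariff.

### 6.1. Tariffs Without Memory

**Corollary 6.1.** *Let $K_k=K_k^{i_k}\in[0,\infty]$ and $c_k=c_k^{i_k}$, and put $K_N=0$. Then (P) holds if and only if*

$$K_n^i\ge E\big[K_\sigma^{i_\sigma}\mid i_n=i\big]$$

*for every $n$ and every state $i$ that can occur in period $n$ and has $K_n^i<\infty$.*

**Proof.** For a plan of finite cost, $\Phi(d',u)-\Phi(d,u)=E[(1-d_\sigma)K_\sigma^{i_\sigma}]-K_n^i$, where $d_N=0$. This is largest when the plan has no setup after period $n$. □

If ordering is always permitted, this is (1.1). If setup costs satisfying (1.1) are made infinite in some periods, the inequality follows by optional stopping. Thus Theorem 4.1 contains the (s, S) optimality results in Theorems 4.1, 5.1, and 5.3 of Sethi and Cheng (1997).

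### 6.2. Costs That Depend on the Number of Orders

Let $m_k$ be the number of setups before period $k$. Suppose that at most $\bar m\le\infty$ setups are permitted. For $m<\bar m$, let the setup cost $K_k(i,m)$ and the price $c_k(i,m)$ be finite and nonnegative, and put $K_N=0$.

**Corollary 6.2.** *Suppose that $c_k(i,m)$ is nondecreasing in $m<\bar m$ and that*

$$K_k(i,m)\ge\sum_jp_{ij}K_{k+1}(j,m)\quad\text{for all }k<N,\ i\in I,\ m<\bar m. \tag{6.1}$$

*Then (P) holds, and every model has an optimal (s, S) policy.*

**Proof.** Take a plan of finite cost with $m_n=m<\bar m$, $d_n=1$, and $u_n=0$. Here $\sigma=n+1$. By any date, the postponed plan has made no more setups than the original plan. It therefore respects the limit $\bar m$ and pays no higher price for any unit.

Let $\tau_l$ and $\tau'_l$ be the dates of the $l$th setup in the original and postponed plans, with value $N$ if there is none. These are stopping times with $\tau_l\le\tau_l'$. For $m+l\le\bar m$, the process $K_k(i_k,m+l-1)$ is a supermartingale by (6.1). By optional stopping, postponement does not raise the expected charge for the $l$th setup. Summing over $l$ gives (P). □

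Condition (6.1) imposes no relation between different values of $m$. For instance, it holds for $K_k(i,m)=\alpha^k\kappa_m$, where $0<\alpha\le1$ and $\kappa_0,\kappa_1,\dots$ is any nonnegative sequence. This covers learning, wear, periodic overhauls, and periodic free deliveries, with or without a limit on the number of orders.

**Example 6.1.** Let $N=2$, with zero demands and prices. Let $\ell_0(y)=2|y|$, and let $\ell_1(y)$ be $0$ at $y=1$ and $\infty$ elsewhere.

Suppose first that a setup costs 0 in period 0 and 1 in period 1. Then $g_0=r_0$, where $r_0(y)=2|y|+1$ for $y<1$ and $r_0(1)=2$. One orders up to 0 from $x<0$ and up to 1 from $1/2<x<1$. No (s, S) policy is optimal.

Suppose instead that the first setup costs 0 and the second costs 1. The current setup is still free, and $r_0$ is unchanged, so it is not even quasiconvex. But now $g_0(x)=2|x|$ for $x\le1$, and $(s_0,S_0)=(-1/2,0)$ is optimal.

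### 6.3. Deterministic Tariffs

For binary vectors of equal length, write $d'\preceq d$ if $d'_0+\dots+d'_k\le d_0+\dots+d_k$ for every $k$.

**Corollary 6.3.** *A finite-valued tariff that does not depend on the chain satisfies the equivalent statements of Theorem 5.1 if and only if its total cost has the form*

$$G(d_0,\dots,d_{N-1})+\sum_{k=0}^{N-1}c_k(d_0,\dots,d_{k-1})\,u_k,\qquad d_k=\delta(u_k),$$

*where $G$ and each $c_k$ are nondecreasing with respect to $\preceq$.*

**Proof.** The cost $C_k$ is the difference between the total costs of $(u_0,\dots,u_k,0,\dots,0)$ and $(u_0,\dots,u_{k-1},0,\dots,0)$. Hence the displayed form, without the monotonicity, is equivalent to (2.3).

A plan is a mixture of deterministic plans, so (P) need only be checked for those. Define a *move* on a binary vector as shifting a 1 one place to the right, merging it with any 1 already there, or dropping it if it is in the last place. Taking $u=0$ in (P) shows that moves do not raise $G$. Taking $d_k=1$ and letting $u_k\to\infty$ shows that moves do not raise $c_k$. Conversely, these two properties imply (P).

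Finally, $d'\preceq d$ exactly when $d'$ can be reached from $d$ by moves. A move raises no partial sum. If $d'\preceq d$, first push the last 1s of $d$ off the end until the totals agree. Then shift the remaining 1s to their places in $d'$, starting with the last. □

**Remark 6.1.** For a model that is Markovian with memory in a finite set, with finite setup costs and prices independent of the memory, (P) can be checked by a recursion. Put $\Delta_N=\Delta_N^*=0$, write $m^d=a_k(i,m,d)$, and define

$$\Delta_k(i,m,\tilde m)=\max_{d\in\{0,1\}}\Big\{d\,[K_k(i,m)-K_k(i,\tilde m)]+\sum_jp_{ij}\Delta_{k+1}(j,m^d,\tilde m^d)\Big\},$$

$$\Delta^*_k(i,m,\tilde m)=\max_{d\in\{0,1\}}\Big\{K_k(i,m)-d\,K_k(i,\tilde m)+\sum_jp_{ij}\Delta_{k+1}(j,m^1,\tilde m^d)\Big\}.$$

These are the dynamic programming equations for maximizing the excess cost of the postponed plan, with memory $m$, over the original plan, with memory $\tilde m$. Thus (P) is equivalent to

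$$K_k(i,m)\ge\sum_jp_{ij}\Delta^*_{k+1}(j,m^0,m^1)$$

at every reachable $(k,i,m)$. This is the counterpart of (1.1) for tariffs with memory.

## 7. THE INFINITE HORIZON PROBLEM

Now let $N=\infty$ in (2.2). The data may be nonstationary.

**Theorem 7.1.** *Let a setup tariff satisfy (P) on every finite horizon. Then the conclusions of Theorem 4.1 hold for every infinite horizon model.*

**Proof.** Use a superscript $N$ for the problem truncated at $N$. Costs are nonnegative and (3.1) is monotone, so $V_n^N$, $g_n^N$, and $r_n^N$ increase with $N$. Their limits $V_n$, $g_n$, and $r_n$ are l.s.c. By monotone convergence they satisfy the first two equations of (3.1). In particular, $r_n(y)\to\infty$ as $y\to\infty$.

Let $R_n(x)=\min_{y\ge x}r_n(y)$ and $t=\lim_NR_n^N(x)$. Clearly $t\le R_n(x)$. If $t<\infty$, the sets $\{y\ge x:r_n^N(y)\le t\}$ are nonempty, compact, and decreasing in $N$. A point in their intersection has $r_n(y)\le t$. Thus $t=R_n(x)$, and all of (3.1) holds in the limit.

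When $K_n<\infty$, each $(g_n^N,r_n^N)$ is a convex pair, and (4.1) is preserved in the limit. Proposition 4.2 then gives an (s, S) rule attaining the minimum in (3.1). When $K_n=\infty$, we do not order.

Iterate (3.1) along these rules and discard the nonnegative terminal term. The cost over any finite number of periods is at most $V_n$, and hence so is the total cost. On the other hand, every admissible policy costs at least $V_n^N$ for every $N$, and therefore at least $V_n$. The (s, S) policy is thus optimal. In the Markovian case, dependence on $(i_n,m_n)$ alone passes to the limit. □

**Corollary 7.1.** *Suppose in addition that the model is Markovian with memory $m_k$, that the demand functions and the maps $a_k$ do not depend on $k$, and that the costs in period $k$ are $\alpha^k$ times fixed functions, where $0<\alpha\le1$. Then a stationary policy with levels $s(i,m)$ and $S(i,m)$ is optimal.*

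**Proof.** The functions $\alpha^{-n}g_n^N$ and $\alpha^{-n}r_n^N$ depend on the period and the record only through $N-n$ and $(i_n,m_n)$. Their limits, which determine the levels, depend only on $(i_n,m_n)$. □

Seasonal demand is the case of a cyclic chain.

## 8. CONCLUDING REMARKS

With backlogging and convex surplus costs, the (s, S) form does not require the terms of ordering to be exogenous. It is enough that they are of setup-plus-linear form, ignore the sizes of past orders, and never reward making a setup early. Theorem 5.1 shows that, over a finite horizon, no other l.s.c. tariff gives (s, S) optimality for the whole class of models considered here.

We have not treated the average cost criterion, lost sales, or ordering costs that depend directly on the inventory level.

## APPENDIX: PROOF OF THEOREM 5.1

We assume (b) and prove (c).

Fix a period $n$ and a feasible history $\theta$ in that period. Let $\mathcal T$ be the finite tree of paths $\omega_k$, $n\le k<N$, that extend the path of $\theta$. Let $o$ be its root, and let $\pi_\nu>0$ be the conditional probability of node $\nu$.

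An *order vector* is an element $u$ of $[0,\infty)^{\mathcal T}$. We write $u=(t,U)$, where $t$ is the order at the root and $U$ lists the other orders. Let $\Psi(u)$ be its expected ordering cost. With zero demand and initial surplus $x$, the level $z_\nu$ is $x$ plus the orders at $\nu$ and its ancestors.

A *test function* is a sum $Q(z)=\sum_\nu Q_\nu(z_\nu)$ of finite, convex, piecewise linear functions that tend to infinity in both directions. Use $(Q_\nu-\min Q_\nu)/\pi_\nu$ as the surplus cost at $\nu$, and $|y|$ outside $\mathcal T$. This is an elementary model, so (b) gives the following.

> **(∗)** For each test function $Q$ there are $s\le S$ such that, for every $x$, the function $\Psi(u)+Q(z)$ has a minimizer with $z_o=S$ if $x<s$, and with $z_o=x$ if $x\ge s$.

In Steps 1–5 we prove two statements, for every feasible $\theta$, by backward induction on $n$.

> **(A)** On $\theta$ and its feasible extensions, the tariff is of setup-plus-linear form, with coefficients that depend on $u_n,u_{n+1},\dots$ only through $\delta(u_n),\delta(u_{n+1}),\dots$.
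>
> **(B)** $\Psi(0,U)\le\Psi(t,U)$ for all $t$ and $U$.

Assume both statements for all periods after $n$. This assumption is vacuous when $n=N-1$. Write $C(t)=C_n(\theta,t)$. If $C(t)=\infty$ for every $t>0$, then (B) is trivial and (A) follows from the induction hypothesis. We may therefore suppose that $C$ is finite at some positive point.

**Step 1. Deletion and semicontinuity.** Deleting the order at a nonroot node never raises $\Psi$. Indeed, if $\Psi(u)<\infty$, the history at that node is feasible, and (B) applies to its subtree.

It follows that $\Psi$ is l.s.c. at every $u$ with $u_o>0$. To see this, let $u^j\to u$, and delete from $u^j$ the orders at nodes where $u$ vanishes. The new vectors cost no more, converge to $u$, and eventually have the same support as $u$. The semicontinuity assumed in Section 2 now applies.

**Step 2. An exchange identity.** Let $q>0$. Suppose either that $U=0$, or that $U_\mu=q$ at some node $\mu$ and all other nonzero entries of $U$ are at descendants of $\mu$. For $0\le y\le q$, obtain $U^y$ from $U$ by replacing $U_\mu$ with $q-y$. If $U=0$, put $U^y=0$. For $t>0$, define

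$$\varphi_t(y)=\Psi(t+y,U^y),\qquad0\le y\le q.$$

This function is l.s.c. by Step 1. We claim that if neither $\varphi_t$ nor $\varphi_{t'}$ is identically infinite, then there is a real $\kappa$ such that

$$\varphi_t(0)=\varphi_{t'}(0)+\kappa,\qquad\varphi_t(q)=\varphi_{t'}(q)+\kappa. \tag{A.1}$$

Let $\mathcal A$ consist of all nodes other than $\mu$ and its descendants, with $\mathcal A=\mathcal T$ if $U=0$. From $x=-t$, the vector $(t+y,U^y)$ produces level $y$ on $\mathcal A$. Outside $\mathcal A$ it produces levels $Y_\nu$ that depend on neither $t$ nor $y$. Put

$$\Pi(z)=\sum_{\nu\in\mathcal A}\Big[z_\nu-z_o+(|\mathcal T|+1)\operatorname{dist}(z_\nu,[0,q])\Big]+\sum_{\nu\notin\mathcal A}|z_\nu-Y_\nu|.$$

Every order vector has $z_\nu\ge z_o$, so all these terms are nonnegative. From $x=-t$, the function $\Pi$ vanishes exactly at the vectors $(t+y,U^y)$ with $0\le y\le q$.

Fix $\beta\in\mathbb R$, and let

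$$\psi_t(\beta)=\min_{0\le y\le q}\,[\varphi_t(y)+\beta y].$$

For $M>|\beta|$, the function $\beta z_o+M\Pi(z)$ is a test function. Let $S_M$ be its level $S$ in (∗). The minimizer from $x=-t$ satisfies

$$\Psi(u)+\beta z_o+M\Pi(z)\le\psi_t(\beta). \tag{A.2}$$

Since $\Psi\ge0$ and $|z_o|\le q+\Pi(z)$, we get $(M-|\beta|)\Pi(z)\le\psi_t(\beta)+|\beta|q$. Hence $\Pi(z)\to0$ as $M\to\infty$. In particular, $z_o>-t$ for large $M$, which forces $z_o=S_M$. The same holds from $x=-t'$, with the same $S_M$.

Along a subsequence, $S_M\to y^*\in[0,q]$. The two minimizers then converge to $(t+y^*,U^{y^*})$ and $(t'+y^*,U^{y^*})$. By (A.2) and Step 1, $y^*$ attains both $\psi_t(\beta)$ and $\psi_{t'}(\beta)$.

Thus the finite concave functions $\psi_t$ and $\psi_{t'}$ have a common supergradient at every $\beta$. Their derivatives agree almost everywhere, so $\psi_t-\psi_{t'}$ is a constant $\kappa$. Since $\varphi_t$ is nonnegative and l.s.c.,

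$$\varphi_t(0)=\lim_{\beta\to\infty}\psi_t(\beta),\qquad\varphi_t(q)=\lim_{\beta\to-\infty}[\psi_t(\beta)-\beta q],$$

with infinite limits allowed. The same holds for $t'$, and (A.1) follows.

**Step 3. The current cost is affine.** Take $U=0$, so that $\varphi_t(y)=C(t+y)$. Suppose $C(t')<\infty$, let $0<t<t'$, and put $q=t'-t$. Both $\varphi_t(q)$ and $\varphi_{t'}(0)$ are finite. By (A.1), so are $C(t)$ and $C(2t'-t)$. Thus $C$ is finite on $(0,2t')$, and by repetition on $(0,\infty)$.

Now (A.1), for arbitrary $q$, shows that $e(q)=C(t+q)-C(t)$ does not depend on $t>0$. The function $e$ is additive. It is also nonnegative, because $C(t)+je(q)=C(t+jq)\ge0$ for all positive integers $j$. Therefore $e(q)=cq$ with $c\ge0$. It follows that $C(t)=K+ct$ for $t>0$, where $K=C(0+)\ge0$.

**Step 4. Later costs do not depend on the size of the current order.** We claim that, for every $U$ supported on a single branch,

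$$D(U)=\Psi(t,U)-C(t)\in[0,\infty]$$

does not depend on $t>0$. Use induction on the number of nonzero entries of $U$, starting from $D(0)=0$. Let $\mu$ be the first node with a nonzero entry, and let $q=U_\mu$. The claim holds for $U^q$, which has one nonzero entry fewer.

If $D(U^q)=\infty$, Step 1 gives $\Psi(t,U)\ge\Psi(t,U^q)=\infty$ for every $t>0$. Otherwise $\varphi_t(q)=C(t+q)+D(U^q)$ is finite for every $t>0$. In (A.1) we then have

$$\kappa=C(t+q)-C(t'+q)=C(t)-C(t').$$

Since $\varphi_t(0)=\Psi(t,U)$, the claim follows.

Now take a node $\nu$ in period $k>n$ and any quantities $U$ along the branch ending at $\nu$. Let $U^-$ be $U$ with its entry at $\nu$ set to zero. The history $\theta_k$ at $\nu$ is feasible exactly when $D(U^-)<\infty$, and in that case

$$\pi_\nu C_k(\theta_k,U_\nu)=D(U)-D(U^-).$$

So neither feasibility nor cost depends on $t>0$. Together with Step 3 and the induction hypothesis, this proves (A).

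**Step 5. Deleting the root order.** By (A), only finitely many setup costs and prices occur from $\theta$ on. Let $\bar K$ be the largest finite setup cost and $\bar c$ the largest price, and put $\Gamma=\bar c\,|\mathcal T|$. On the order vectors with a given support, $\Psi$ is either identically infinite or affine with coefficients in $[0,\bar c]$.

Fix $U$, and let $b=\lim_{t\downarrow0}\Psi(t,U)$. To prove (B), it suffices to show that $\Psi(0,U)\le b$ when $b<\infty$. Put $u^*=(0,U)$, and let $Y$ be its levels from $x=0$. Apply (∗) at $x=0$ to the test function

$$M\|z-Y\|=M\sum_\nu|z_\nu-Y_\nu|.$$

Comparison with $(t,U)$ as $t\downarrow0$ shows that the minimizer $u$ satisfies $\Psi(u)+M\|z-Y\|\le b$.

Orders are differences of levels, so $|u_\nu-u^*_\nu|\le\|z-Y\|\le b/M$. For large $M$, therefore, $u$ is positive wherever $u^*$ is, and $(u+u^*)/2$ has the same support as $u$. Replacing $u$ by this midpoint raises $\Psi$ by at most $\Gamma\|z-Y\|/2$ and lowers the test function by $M\|z-Y\|/2$. If also $M>\Gamma$, minimality forces $z=Y$. Hence $u=u^*$ and $\Psi(0,U)\le b$.

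This completes the induction. The tariff is a setup tariff, and deleting an order at any node never raises $\Psi$.

**Step 6. The postponement condition.** Suppose (P) fails at the record of some feasible $\theta$ in period $n$. Then some plan with $d_n=1$ and $u_n=0$ has

$$b=\Phi(d,u)<b'=\Phi(d',u)\le\infty.$$

After slightly increasing its quantities, we may assume that $u=(0,U)$ is positive at every nonroot setup of $d$. Then $\Psi(t,U)=b+c_nt$ for $t>0$.

Let $\mathcal B$ be the set of nodes at or after $\sigma$, and let $\mathcal B_0\subset\mathcal B$ be the set of nodes at which $\sigma$ occurs. By the definition of $\sigma$, an order vector of finite cost with no root order vanishes outside $\mathcal B$. This applies to $(0,U)$, since $\Psi(0,U)\le b$ by (B). Let $Y$ be its levels from $x=0$.

Choose $b''$ with $b<b''<b'$, put $\beta=\bar c+1$, and choose $\varepsilon>0$ so that

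$$b+(\bar c+\beta)\varepsilon<b''. \tag{A.3}$$

For $M>0$ and $L>\varepsilon$, consider the test function

$$Q(z)=\beta|z_o+L|+\sum_{\nu\notin\mathcal B,\ \nu\ne o}\operatorname{dist}(z_\nu,[-L,0])+M\gamma(z),\qquad\gamma(z)=\sum_{\nu\in\mathcal B}|z_\nu-Y_\nu|.$$

We choose $M$ first and $L$ afterward.

Start from $x=-\varepsilon$. We claim that, for large $M$, every order vector $\tilde u$ with no root order satisfies

$$\Psi(\tilde u)+M\gamma\ge b''. \tag{A.4}$$

If (A.4) fails, then $\tilde u$ vanishes outside $\mathcal B$ and $\gamma<b''/M$. Hence $\tilde u_\nu\ge U_\nu+\varepsilon-\gamma$ on $\mathcal B_0$, and $\tilde u_\nu\ge U_\nu-\gamma$ on the rest of $\mathcal B$. For large $M$, it follows that $\tilde u$ is positive at every setup of $d'$. Deleting all its other orders gives

$$\Psi(\tilde u)\ge b'-\Gamma\gamma\ge b'-\Gamma b''/M.$$

For large $M$ the right side exceeds $b''$, a contradiction. Fix $M$ so that (A.4) holds. This choice does not involve $L$.

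From $x=-\varepsilon$, every vector with no root order now has total cost at least $b''+\beta(L-\varepsilon)$. The vector $(\varepsilon,U)$ has total cost at most $b+\bar c\varepsilon+\beta L$, which is smaller by (A.3). The levels in (∗) must therefore satisfy $S\ge s>-\varepsilon$.

Now start from $x=-L$. By (∗), a minimizer orders up to $S$ at the root, so the minimum is at least $\beta(L-\varepsilon)$. But the vector that orders $L$ units at each node of $\mathcal B_0$, and nothing elsewhere, has total cost at most

$$\bar K+\bar cL+M\sum_{\nu\in\mathcal B}|Y_\nu|.$$

Since $\beta=\bar c+1$, this is less than $\beta(L-\varepsilon)$ for large $L$. The contradiction proves (P). □
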